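# Transductive Generalization for All Encoders via the Mean Transport Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport bounds explain generalization in node classification by the cost of moving training features onto test features. The bound of Park et al. (2026) is stated for all encoders, but we show that it can fail once the encoder is trained. We prove a transport bound that holds for all encoders and classifiers simultaneously, with no complexity term. Fix any rule for transporting training nodes to test nodes and average its plans over random splits. If a fraction $D$ of this mean plan joins nodes with different predictions, then at any fixed training fraction the generalization gap is $O(D\log(e/D))$ plus sampling error. No Lipschitz constant, margin or dimension enters, and the bound has a form that needs no test labels. When the training error is allowed a factor $1+\eta$, the leading term becomes $O(D\sqrt{\log(e/D)})$, which is optimal, and the sampling error has a fast rate. We also treat arbitrary training fractions and obtain a depth-dependent bound for trained graph convolutional networks.

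## 1 Introduction

A graph neural network (GNN) computes each node representation from neighboring nodes, so the representations are dependent. Transductive learning theory accommodates this dependence by fixing the dataset and randomizing only the split into training and test nodes.

In this setting, Park et al. (2026) bound the generalization gap by a sum over classes. Each summand is the largest slope of the classifier's margin times the expected Wasserstein distance between training and test features. The quantity correlates well with the observed gap of trained GNNs.

However, their theorem has three limitations. First, its proof holds the encoder fixed, and for trained encoders the statement is false: the gap can equal $1$ while the bound tends to $0$ (Proposition 6). Second, one steep pair of nodes determines the slope of a whole class. Third, evaluating the bound requires test labels.

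We address all three by working with the *mean transport plan*, the average over random splits of the plans that carry training nodes to test nodes. Our main theorem says that this one weighted graph controls every prediction vector, however it was produced. The gap is nearly linear in the weight of the edges whose endpoints receive different predictions. The plans can come from any rule chosen independently of the realized split. Class-wise plans give a margin bound for all encoders in which an average replaces the largest slope. Label-free plans give a bound that the learner can evaluate.

The theorem has two consequences for trained representations. For any training algorithm, the Wasserstein bound holds in expectation, up to a logarithm at a fixed training fraction, if the learned distances are averaged over training runs before transport. For graph convolutional networks (GCNs), one plan built from node degrees serves all depths and all weights.

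Finally, we prove lower bounds. The logarithmic factor is optimal in our multiplicative bound. In our additive bound, which covers all training fractions, it is optimal up to a $\log\log$ factor.

## 2 Related work

**Representation-based bounds.** Chuang et al. (2021) introduced margin bounds based on the $k$-variance of Solomon et al. (2022). Li et al. (2025) applied them to graph classification. The transductive version of Park et al. (2026) is the closest work to ours. Average smoothness bounds (Ashlagi et al., 2021; Hanneke et al., 2023) also avoid the largest slope, but depend on covering numbers of a fixed metric space. Uniformity over encoders is usually paid for with a complexity term, as in the chain rule of Maurer (2016) or the GNN bounds of Esser et al. (2021). Fast transductive rates likewise use a local complexity of the hypothesis class (Tolstikhin et al., 2014; Yang, 2026). Our bound involves no hypothesis class.

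**Cuts, flows and matchings.** Cut-size bounds for transduction (Blum et al., 2004; Hanneke, 2006) count the small cuts of a given graph, which leads to deviations of square-root order in the cut size. We obtain nearly linear dependence because a mean transport plan always satisfies an isoperimetric inequality. Leighton and Shor (1989) bounded discrepancy by perimeter in the plane. Hütter and Rigollet (2016) controlled noise by total variation through one vector per edge, with estimates for specific graphs. We use their type of representation and construct the vectors for an arbitrary mean plan. The construction borrows region growing and flow–metric duality from Leighton and Rao (1999), the dual view of routing from Räcke (2008), and greedy ball selection from Mettu and Plaxton (2003).

## 3 Preliminaries

**Transductive learning.** The dataset $\{(\mathbf x_i,y_i)\}_{i\in V}$ is fixed, with $V=[N]$ and labels in $\mathcal Y=[K]$, $K\ge2$. The training set $I$ is a uniformly random subset of size $m$. The test set $J=V\setminus I$ has size $u$, and $m,u\ge1$. Put
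$$n=\frac{mu}{N},\qquad \alpha=\frac{\min\{m,u\}}N,$$
so that $n\le\min\{m,u\}\le 2n$. Let $V_c$ be class $c$, and let $I_c=I\cap V_c$ and $J_c=J\cap V_c$ have sizes $m_c$ and $u_c$. Primes refer to an independent split.

We write $\mu_A$ for the uniform distribution on $A$ and $\mu_A(v)$ for the mean of $v$ on $A$. We set $\mu=\mu_V$ and $\xi=\mu_J-\mu_I$. The letter $C$ denotes universal constants, and $C_\alpha$ denotes constants depending only on $\alpha$.

**Wasserstein distance.** For a pseudometric $d$, the distance $\mathcal W_d$ between two distributions is the least value of $\sum_{i,j}T(i,j)d(i,j)$ over their couplings $T$. Define
$$\mathcal W_c(d)=\mathbb E\Big[\frac{m'_c}{m}\,\mathcal W_d(\mu_{I'_c},\mu_{J'_c})\Big],$$
where the integrand is zero if either set is empty. For an encoder $\phi$ with node representations $\phi_i$, we write $\mathcal W_c(\phi)$ when $d(i,j)=\|\phi_i-\phi_j\|$.

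## 4 Transductive generalization bound via the mean transport plan

### 4.1 Setup

A classifier $f$ has margin $\rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z)$. Let $R_u(f\circ\phi)$ be the fraction of test nodes with $\rho_f(\phi_i,y_i)\le0$. Let $R_{m,\gamma}(f\circ\phi)$ be the fraction of training nodes with $\rho_f(\phi_i,y_i)\le\gamma$.

Park et al. (2026, Theorem 1) state that, with probability at least $1-\delta$, all $f$ and $\phi$ satisfy
$$R_u-R_{m,\gamma}\le\frac1\gamma\sum_cM_c(f,\phi)\,\mathcal W_c(\phi)+\mathbb E\sum_c\Big|\frac{u'_c}u-\frac{m'_c}m\Big|+\varepsilon_\delta. \tag{1}$$
Here $M_c(f,\phi)$ is the Lipschitz constant of $\rho_f(\cdot,c)$ on $\{\phi_i:i\in I_c\cup J\}$, and $\varepsilon_\delta$ has order $\sqrt{\log(1/\delta)/n}$. The middle term is at most $\sqrt{2K/n}$.

Fix a partition of $V$ into $S$ *groups*. The main choices are the classes and the single group $V$. For a group $G$, put $m_G=|I\cap G|$ and $u_G=|J\cap G|$.

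**Definition (Mean transport plan).** A *transport rule* assigns to each split $I'$ and group $G$ a coupling $T^{I'}_G$ of $\mu_{I'\cap G}$ and $\mu_{J'\cap G}$. We set $T^{I'}_G=0$ if either set is empty. The *mean plan* of the rule is
$$\kappa(i,j)=\mathbb E\sum_G\frac{m'_G}m\cdot\frac{T^{I'}_G(i,j)+T^{I'}_G(j,i)}2.$$

The groups and the rule may depend on the whole dataset, but not on the realized split $I$. The couplings need not be optimal for any cost.

For a symmetric cost $d\ge0$, define
$$\partial_d(i)=N\sum_j\kappa(i,j)d(i,j),\qquad D(d)=\mu(\partial_d),\qquad \widehat D(d)=\mu_I(\partial_d)+\mu_J(\partial_d).$$
Thus $D(d)$ is the expected cost of the rule, and $\widehat D(d)$ reweights that cost by the realized split. We always have $\widehat D(d)\le D(d)/\alpha$. For a fixed cost, $\mathbb E\widehat D(d)=2D(d)$.

A *prediction* is any map $h:V\to\mathcal Y\cup\{\bot\}$, where $\bot$ represents a tie and is always wrong. Its loss is $\ell_h(i)=\mathbb 1[h(i)\ne y_i]$, and its errors are $R_m(h)=\mu_I(\ell_h)$ and $R_u(h)=\mu_J(\ell_h)$. We write $\partial_h,D(h),\widehat D(h)$ for the cost $\mathbb 1[h(i)\ne h(j)]$. For $g:V\to[0,1]$, we write $D(g),\widehat D(g)$ for the cost $|g_i-g_j|$. Both $D(h)$ and $D(g)$ lie in $[0,1]$.

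### 4.2 Main theorem

Let $\Psi(t)=t\log(e/t)$ and $\Psi_{1/2}(t)=t\sqrt{\log(e/t)}$, with value $0$ at $0$. Both are increasing concave bijections of $[0,1]$.

**Theorem 1 (Mean transport plan bound).** *Fix $S$ groups, a transport rule and $\delta\in(0,1)$. Put $\Lambda=S+\log(1/\delta)$.*

*(a) With probability at least $1-\delta$, every prediction $h$ satisfies*
$$R_u(h)-R_m(h)\le\widehat D(h)+C\,\Psi(D(h))+C\sqrt{\frac\Lambda n}.$$

*(b) Fix $\eta\in(0,1]$. With probability at least $1-\delta$, every prediction $h$ satisfies*
$$R_u(h)\le(1+\eta)R_m(h)+C_\alpha\sqrt{\log(e/\eta)}\;\Psi_{1/2}(D(h))+C_\alpha\frac{\Lambda}{\eta n}.$$

All proofs are in Appendix A. Since the theorem covers every prediction, it covers every architecture and every training procedure.

With one group, the rule can be optimal transport for the raw features, the graph distance, or any representation learned without labels. Then $D(h)$ and $\widehat D(h)$ involve no test labels and can be estimated by drawing fresh splits. The number of classes does not appear in this form of the bound.

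Taking the groups to be the classes gives the counterpart of (1).

**Corollary 2 (Class-wise bound for all encoders).** *Let the groups be the classes. For $f,\phi$ and $\gamma>0$, define the ramp loss $g_i=\min\{1,(1-\rho_f(\phi_i,y_i)/\gamma)_+\}$. With probability at least $1-\delta$, all $f,\phi,\gamma$ satisfy*
$$R_u(f\circ\phi)-R_{m,\gamma}(f\circ\phi)\le\widehat D(g)+C\,\Psi(D(g))+C\sqrt{\frac{K+\log(1/\delta)}n}.$$
*Theorem 1(b) holds with the same substitutions. Moreover,*
$$D(g)\le\frac1\gamma\sum_cM_c(f,\phi)\;\mathbb E\Big[\frac{m'_c}m\sum_{i,j}T^{I'}_{V_c}(i,j)\,\|\phi_i-\phi_j\|\Big]. \tag{2}$$

The right side of (2) is the leading term of (1) with one change: the plans are not re-optimized for the trained encoder. The left side can be much smaller. It averages the actual changes in loss, and a pair of nodes whose margins both exceed $\gamma$ contributes nothing.

No logarithm needs to be paid for the part of the loss that a frozen encoder explains.

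**Corollary 3 (Reference encoder).** *Let the groups be the classes. Fix an encoder $\psi$ and $\epsilon\in(0,1]$. With probability at least $1-\delta$, the following holds for all $f,f^0,\phi,\gamma$. If $g$ and $g^0$ are the ramp losses of $f\circ\phi$ and $f^0\circ\psi$, and $\tilde g=(1+g-g^0)/2$, then*
$$R_u(f\circ\phi)-R_{m,\gamma}(f\circ\phi)\le\frac{1+\epsilon}\gamma\sum_cM_c(f^0,\psi)\mathcal W_c(\psi)+2\widehat D(\tilde g)+C\Psi(D(\tilde g))+\frac C\epsilon\sqrt{\frac{K+\log(1/\delta)}n}.$$

For $\phi=\psi$ and $f^0=f$, the two middle terms vanish. This recovers (1) for a frozen encoder, with a factor $1+\epsilon$ and a remainder of order $\sqrt{(K+\log(1/\delta))/n}$.

The rule can also be adapted to the training algorithm.

**Corollary 4 (Any training algorithm).** *Let $f,\phi,\gamma$ be the output of any possibly randomized algorithm. For $i,j\in V_c$, put*
$$\bar d(i,j)=\mathbb E\min\Big\{1,\frac{M_c(f,\phi)}\gamma\|\phi_i-\phi_j\|\Big\},$$
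*where the expectation is over the split and the algorithm. With $B=\sum_c\mathcal W_c(\bar d)$,*
$$\mathbb E\big[R_u(f\circ\phi)-R_{m,\gamma}(f\circ\phi)\big]\le B/\alpha+C\,\Psi(B)+C\sqrt{K/n}.$$

Intra-class concentration of learned features therefore does imply generalization, provided that distances are averaged over training runs first.

### 4.3 Depth-dependent specialization to trained GNNs

Consider a connected graph with feature matrix $\mathbf X$ and symmetrically normalized adjacency matrix $\hat{\mathbf A}$, including self-loops. Let $\mathbf s_i$ be the square root of the degree of node $i$, so that $\hat{\mathbf A}\mathbf s=\mathbf s$. Let $\rho_\perp<1$ be the norm of $\hat{\mathbf A}$ on $\mathbf s^\perp$. Put $C_1=\|\mathbf X\|_F/\|\mathbf s\|$ and $C_2=2\|\mathbf P_{\mathbf s^\perp}\mathbf X\|_F$.

A GCN encoder of depth $L$ returns the rows of $\mathbf X^{(L)}$, where $\mathbf X^{(0)}=\mathbf X$ and $\mathbf X^{(l+1)}=\mathrm{ReLU}(\hat{\mathbf A}\mathbf X^{(l)}\mathbf W^{(l)})$.

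**Proposition 5 (Trained GCN bound).** *Use a class-wise rule that is optimal for the scalar encoder $i\mapsto\mathbf s_i$. For every depth $L$, all weights with $\|\mathbf W^{(l)}\|_2\le\beta$, and all $f,\gamma$,*
$$D(g)\le\frac{\max_cM_c(f,\phi)}\gamma\,\beta^L\Big(C_1\sum_c\mathcal W_c(\mathbf s)+\frac{C_2\,\rho_\perp^L}{\sqrt N}\Big).$$

By Corollary 2, the resulting guarantee allows $L$, $\beta$ and the weights to be chosen after seeing the training labels. The spectral term is also smaller by a factor $\sqrt N$ than the one obtained by inserting Proposition 2 of Park et al. into (1).

## 5 Tightness

### 5.1 The plans cannot be re-optimized after training

**Proposition 6.** *For every $N$ divisible by $4$, there is a dataset with two equal classes and $m=u$, together with a fixed classifier, that has the following property. For every split, some linear encoder makes the left side of (1) equal to $1$ and the right side at most $C\sqrt{\log(e/\delta)/N}$.*

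The proof of (1) applies concentration to a supremum over classifiers only. Proposition 6 shows that its conclusion does not extend to a supremum over encoders.

### 5.2 Optimality of the terms

**Theorem 7 (Lower bounds).** *The following examples have one group, all labels equal, and a rule that is optimal for a fixed encoder.*

*(i) For all $m\le u$ and every split, some $h$ has $R_u(h)-R_m(h)=1$, $D(h)\le2m/N$ and $\widehat D(h)\le1+m/u$.*

*(ii) For each $A\ge1$ there is $c_A>0$ with the following property. For arbitrarily small $t>0$, there are datasets with $n\to\infty$ on which, with probability tending to one, some $h$ has $D(h)\le t$ and*
$$R_u(h)-R_m(h)\ge A\,\widehat D(h)+c_A\,\frac{t\log(1/t)}{\log\log(1/t)}.$$

*(iii) For arbitrarily small $t>0$, there are datasets with $m=u\to\infty$ on which, with probability tending to one, some $h$ has $D(h)\le t$, $R_m(h)=0$ and $R_u(h)\ge\frac16t\sqrt{\log(1/t)}$.*

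Letting $m\to\infty$ and $m/N\to0$ in (i) shows that the coefficient $1$ of $\widehat D$ in Theorem 1(a) cannot be lowered. Part (ii) shows that $\Psi$ is optimal up to a $\log\log$ factor, even with a larger coefficient on $\widehat D$. Part (iii) shows that $\Psi_{1/2}$ in Theorem 1(b) is optimal up to a constant for every fixed $\eta$.

### 5.3 A polynomial gain for a frozen encoder

Let $m=u$, and let $\psi$ place the nodes at $\pm2i/N$ for $1\le i\le N/2$. Label each node by its sign, and take $\rho_f(z,\pm)=\pm z$. Then $M_c=1$.

Integrating Lemma 9 below over the sets $\{i:0<\psi_i\le z\}$, $z\in[1/4,1/2]$, gives $\mathcal W_+(\psi)\ge N^{-1/2}/C$ for large $N$. By Chebyshev's inequality and monotonicity, with probability tending to one, $R_{m,\gamma}\ge N^{-1/4}/2$ for all $\gamma\ge N^{-1/4}$. Hence no choice of $\gamma$ in (1) certifies a test error of smaller order than $N^{-1/4}$.

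In contrast, class-wise plans have $D(h)=0$, so Theorem 1(b) certifies $O(1/N)$ at fixed confidence. With one group and monotone plans, $D(h)=\mathbb E|\xi(V_+)|\le\sqrt{2/n}$. This certifies $O(\sqrt{\log N/N})$ without any test labels.

## 6 Conclusion

The mean of any family of train–test transport plans controls the generalization gap of every prediction. This gives a transport bound that remains valid for trained encoders, replaces the largest slope by an average, and can be evaluated without test labels.

**Limitations.** The rule must be independent of the realized split, and a poor rule gives a weak bound. The constants are not optimized, and we report no experiments. For balanced splits, the best factor in the additive bound lies between $\sqrt{\log(e/D)}$ and $\log(e/D)$, and we do not determine it.

## A Proofs

Put $q=n/N\le1/4$, $k_0=\lceil1/q\rceil$ and $k_l=16^lk_0$. Then $1\le qk_0\le5/4$ and $1/q\le2/\alpha$.

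### A.1 Concentration inequalities

We use four known results.

**(F1)** (El-Yaniv and Pechyony, 2009, Lemma 2, with a weaker constant.) Suppose a function of $I$ changes by at most $\omega$ when a training node and a test node are exchanged. With probability at least $1-\delta$, it exceeds its mean by at most $\omega\sqrt{2n\log(1/\delta)}$. For a supremum of $\xi(g)$ over a fixed family of $[0,1]$-valued functions, one can take $\omega=1/m+1/u=1/n$.

**(F2)** (Tolstikhin et al., 2014, Theorem 1.) Consider a finite family of functions $v:V\to[-1,1]$ with $\mu(v)=0$ and $\mu(v^2)\le\sigma^2$. With probability at least $1-e^{-z}$, the variable $\max_v\sum_{i\in I}v(i)$ exceeds its mean by at most $\sqrt{8N\sigma^2z}$.

**(F3)** (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010.) The expectation of a convex function of a sum of vectors sampled without replacement is at most its value under sampling with replacement.

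**(F4)** (Pinelis, 1994, Theorem 4.1.) For independent centered Euclidean vectors with $\|Y_i\|\le A$ and for $p\ge2$,
$$\Big(\mathbb E\Big\|\sum_iY_i\Big\|^p\Big)^{1/p}\le C\Big(\sqrt{p\textstyle\sum_i\mathbb E\|Y_i\|^2}+pA\Big).$$

For any $v$ we have
$$n\,\xi(v)=\sum_{i\in I}(\mu(v)-v(i))=\sum_{i\in J}(v(i)-\mu(v)). \tag{3}$$
For a fixed $v:V\to\mathbb R$, define $Z(v)=\max_c|\xi(v\mathbb 1_{V_c})|$. This is at most the Euclidean norm of $\xi$ applied to the vectors $v(i)\mathbf e_{y_i}\in\mathbb R^K$. Use (3) on the smaller side of the split, which has at most $2n$ nodes. Then (F3) and (F4) give, for $p\ge2$,
$$\mathbb EZ(v)^2\le\frac{2\mu(v^2)}n,\qquad\|Z(v)\|_p\le C\Big(\sqrt{\frac{p\,\mu(v^2)}n}+\frac{p\|v\|_\infty}n\Big). \tag{4}$$

### A.2 Geometry of the mean plan

We show that every mean plan expands, and that expansion lets us spread each node over $k_l$ nodes with congestion $O(4^l)$.

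**Lemma 8 (Marginals).** *There is $\theta:V\to[0,1]$, constant on groups, such that $N\sum_j\kappa(i,j)=1-\theta(i)$ and $\mu(\theta)\le S/n$. For $i,j\in G$, we have $N\kappa(i,j)\le4q+2/|G|$.*

*Proof.* Given $m_G$, the set $I\cap G$ is uniform. Hence both marginals of $\mathbb E[\frac{m_G}mT_G]$ are constant on $G$, with value
$$\frac1{|G|}\mathbb E\Big[\frac{m_G}m\mathbb 1_{u_G\ge1}\Big]=\frac1N-\frac{\Pr(G\subseteq I)}m.$$
So $\theta=\frac Nm\Pr(G\subseteq I)\le(m/N)^{|G|-1}$ on $G$. Since $kz^{k-1}\le1/(1-z)$ for $0\le z<1$, we get $\mu(\theta)\le S/u\le S/n$.

The diagonal of $\kappa$ is zero, so let $i\ne j$. The entry $T_G(i,j)$ vanishes unless $i\in I$ and $j\in J$, and then it is at most $\min\{1/m_G,1/u_G\}$. If $m\ge u$, the first bound gives $N\kappa(i,j)\le u/(N-1)\le4q$. If $m<u$, the second gives
$$N\kappa(i,j)\le\frac Nm\cdot\frac{\mathbb Em_G^2}{|G|(|G|-1)}\le\frac mN+\frac1{|G|-1}\le2q+\frac2{|G|}.\qquad\square$$

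**Lemma 9 (Isoperimetry).** *If $A\subseteq G$ and $k_0\le|A|\le|G|/2$, then $D(\mathbb 1_A)\ge\sqrt{q|A|}/(5n)$.*

*Proof.* Put $s=|A|$. Choose $A'\subseteq G\setminus A$ of size $s$ and pair its nodes with those of $A$. Let $X=|A\cap I|$ and $X'=|A'\cap I|$.

Any coupling moves mass at least $|X/m_G-(s-X)/u_G|$ across the boundary of $A$. After weighting by $m_G/m$, this equals $\big|X|G|-sm_G\big|/(mu_G)$. We interpret such ratios as zero when $m_Gu_G=0$. Replacing $X$ by $X'$ preserves the expectation, so
$$D(\mathbb 1_A)\ge\frac{|G|}{2m}\,\mathbb E\frac{|X-X'|}{u_G}.$$

Let $Q$ count the pairs with exactly one training node. Condition on the number of training nodes in each pair and on $I\setminus(A\cup A')$. Then $u_G$ is fixed, and $X-X'$ is a sum of $Q$ independent signs. Its second moment is $Q$ and its fourth is at most $3Q^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{Q/3}$.

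Let $E$ be the event that the first pair has exactly one training node. Then $\Pr(E)\ge2q$. Using $sq\ge1$, $s\le N-2$ and $(m-1)(u-1)\le q(N-2)^2$, we find
$$\mathbb E[u_G\mid E]\le1+\frac{|G|u}N\le\frac{3|G|u}{2N},\qquad\mathbb E[Q\mid E]=1+\frac{2(s-1)(m-1)(u-1)}{(N-2)(N-3)}\le3sq.$$
The function $(x,z)\mapsto x^{-1}z^{-1/2}$ is convex. Symmetry of the pairs and Jensen's inequality give
$$\mathbb E\frac{\sqrt Q}{u_G}=s\Pr(E)\,\mathbb E\Big[\frac1{u_G\sqrt Q}\,\Big|\,E\Big]\ge2sq\cdot\frac{2N}{3|G|u\sqrt{3sq}}.$$
Combining these bounds yields $D(\mathbb 1_A)\ge2\sqrt{sq}/(9n)$. $\square$

For a pseudometric $d$ on $G$, write $D_G(d)=\sum_{i,j\in G}\kappa(i,j)d(i,j)$. Let $r_x(k)$ be the least radius at which the closed ball around $x$ contains at least $k$ nodes.

**Lemma 10 (Ball growth).** *If $l\ge0$ and $4k_l\le|G|$, then $\frac1N\sum_{x\in G}r_x(k_l)\le C4^lD_G(d)$.*

*Proof.* Denote the left side by $a_l$.

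*Level zero.* Fix $x$ with $r_x(k_0)>0$, and let $B$ be the open ball of that radius around $x$. Then $|B|<1/q\le2/\alpha$ and $|B|\le|G|/4$. The event $E$ that $B$ misses the smaller side of the split (taken to be $I$ if $m=u$) has probability at least $(1-4\alpha/3)^{2/\alpha}\ge3^{-4}$.

If $m\le u$, then on $E$ the plan $\frac{m_G}mT_G$ brings mass at least $m_G/(m|G|)$ to $x$ from outside $B$. The conditional mean of this quantity is
$$\frac{|G|-|B|}{|G|(N-|B|)}\ge\frac3{4N}.$$
If $m>u$, then on $E$ the plan sends mass $1/m\ge1/N$ from $x$ out of $B$, unless $u_G=0$. That exception has conditional probability at most $\exp(-3k_0u/N)\le e^{-3}$.

In both cases $\sum_{j\notin B}\kappa(x,j)\ge1/(CN)$. Multiplying by $r_x(k_0)$ and summing over $x$ gives $a_0\le CD_G(d)$.

*Higher levels.* Let $l\ge1$, $r_x=r_x(k_l)$ and $\varphi_x(i)=(r_x/2-d(x,i))_+$. For each $i$, fewer than $k_l$ centers $x$ have $\varphi_x(i)>0$. Indeed, if $x$ has the largest radius among these centers, they all lie at distance less than $r_x$ from $x$. Each $\varphi_x$ is $1$-Lipschitz, so
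$$\sum_x|\varphi_x(i)-\varphi_x(j)|\le2k_l\,d(i,j).$$

For $r_x(k_{l-1})\le z<r_x/2$, the closed ball $B(x,z)$ has between $k_{l-1}$ and $k_l$ nodes. Integrating Lemma 9 over these level sets of $\varphi_x$ gives
$$\sum_{i,j\in G}\kappa(i,j)|\varphi_x(i)-\varphi_x(j)|\ge\Big(\frac{r_x}2-r_x(k_{l-1})\Big)\frac{\sqrt{qk_{l-1}}}{5n}.$$
Summing over $x$ yields $a_l/2-a_{l-1}\le40\sqrt{qk_l}\,D_G(d)$. Hence $a_l\le2a_{l-1}+90\cdot4^lD_G(d)$, and induction finishes the proof. $\square$

**Lemma 11 (Routing).** *Suppose $l\ge1$ and $4k_l\le|G|$. One can choose a random simple path in the complete graph on $G$ from each $x\in G$ so that:*

1. *the matrix $P_l$ of endpoint probabilities is doubly stochastic, with entries at most $1/k_l$;*
2. *if $F_l(x,\mathsf e)$ is the probability that the path from $x$ uses the directed edge $\mathsf e$, then $\frac1N\sum_xF_l(x,\mathsf e)\le C4^l\kappa(\mathsf e)$.*

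*Proof.* Define the load of an undirected edge as $\frac1N\sum_xF_l(x,\mathsf e)$, summed over its two orientations. The load vectors of path systems with property 1 form a nonempty compact convex set. By the separating hyperplane theorem, it suffices to prove the following. For any symmetric lengths $\lambda\ge0$, some such system has length-weighted load at most $C4^lD_G(\lambda)$.

Let $d\le\lambda$ be the shortest-path pseudometric, and put $r_x=r_x(k_l)$. Scan the nodes in nondecreasing order of $r_x$. Make $x$ a center if its distance from every earlier center exceeds $2r_x$. Then assign each node to a nearest center.

Every $x$ is within $2r_x$ of its center. Distinct centers $x,x'$ are more than $2\max\{r_x,r_{x'}\}$ apart. Hence the cell of a center $x$ contains $B(x,r_x)$ and has at least $k_l$ nodes.

Send each node along a shortest path to a uniform node of its cell. Property 1 holds. By the triangle inequality through the center and Lemma 10, the length-weighted load is at most
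$$\frac4N\sum_xr_x\le C4^lD_G(d)\le C4^lD_G(\lambda).\qquad\square$$

### A.3 Proof of the mean transport plan bound

We may assume $S\le n$, since otherwise both claims are trivial.

**Step 1: smoothing the loss.** For $i,j\in G$, set $P_0(i,j)=N\kappa(i,j)+\theta(i)/|G|$. For $l\ge1$, use Lemma 11 on groups with $4k_l\le|G|$. On the other groups, let $P_l$ be the identity and $F_l=0$. Entries between different groups are zero. The matrices $U_l=P_0P_1\cdots P_l$ are doubly stochastic and do not depend on the split.

The largest entry of a product of doubly stochastic matrices is at most the largest entry of any factor. On each group, apply this to the last factor supplied by Lemma 11, or to $P_0$ if there is none. If that factor has index $l'<l$, then $|G|<64k_{l'}$. Together with Lemma 8, this gives
$$U_l(i,x)\le C\Big(\frac1{k_l}+\frac1{|G|}\Big)\qquad(i,x\in G). \tag{5}$$

Define $\ell^l_h(i)=\sum_xU_l(i,x)\mathbb 1[h(x)\ne y_i]\in[0,1]$. The definition of $P_0$ gives
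$$|\ell_h-\ell_h^0|\le\partial_h+\theta. \tag{6}$$
For a directed edge $\mathsf e=(\mathsf e_-,\mathsf e_+)$, put $w^l_{\mathsf e}(i)=\sum_xU_{l-1}(i,x)F_l(x,\mathsf e)\ge0$. Telescoping along the paths gives
$$\ell_h^{l-1}(i)-\ell_h^l(i)=\sum_{\mathsf e}w^l_{\mathsf e}(i)\big(\mathbb 1[y_i=h(\mathsf e_+)]-\mathbb 1[y_i=h(\mathsf e_-)]\big). \tag{7}$$
Only edges whose endpoints have different predictions contribute, and their total $\kappa$-weight is $D(h)$.

The function $w^l_{\mathsf e}$ vanishes unless $\mathsf e$ lies in a group with $|G|\ge4k_l$. Hence Lemma 11 and (5) give
$$\mu(w^l_{\mathsf e})\le C4^l\kappa(\mathsf e),\qquad\|w^l_{\mathsf e}\|_\infty\le Cn4^{-l}\kappa(\mathsf e). \tag{8}$$
Combining (6)–(8), we obtain
$$\mu(|\ell_h-\ell^l_h|)\le C4^lD(h)+S/n. \tag{9}$$

**Step 2: intermediate levels.** Fix $t\in(0,1]$ and put $p=1+\log(e/t)\ge2$. For integers $0\le a\le b$, let $w_{\mathsf e}=\sum_{a<l\le b}w^l_{\mathsf e}$. The levels are almost orthogonal: for $l\le l'$, (8) gives $\mu(w^l_{\mathsf e}w^{l'}_{\mathsf e})\le Cn4^{l-l'}\kappa(\mathsf e)^2$. Therefore
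$$\mu(w_{\mathsf e}^2)\le Cn(b-a)\kappa(\mathsf e)^2,\qquad\|w_{\mathsf e}\|_\infty\le Cn4^{-a}\kappa(\mathsf e).$$
If $D(h)\le t$, then (7) and Hölder's inequality give
$$|\xi(\ell^a_h-\ell^b_h)|\le2t^{1-1/p}\Big(\sum_{\mathsf e:\,\kappa(\mathsf e)>0}\kappa(\mathsf e)\Big(\frac{Z(w_{\mathsf e})}{\kappa(\mathsf e)}\Big)^p\Big)^{1/p}.$$
The right side does not depend on $h$. Since $t^{-1/p}\le e$ and $\sum_{\mathsf e}\kappa(\mathsf e)\le1$, Jensen's inequality and (4) yield
$$\mathbb E\max_{D(h)\le t}|\xi(\ell^a_h-\ell^b_h)|\le Ct\big(\sqrt{p(b-a)}+p4^{-a}\big). \tag{10}$$

**Step 3: the last level.** Put $v_x=NU_b(\cdot,x)$, so that $\mu(v_x)=1$ and $\ell^b_h=\frac1N\sum_xv_x\mathbb 1[y\ne h(x)]$. Let $G_x$ be the group of $x$, and put $\tau_x=16^{-b}+1/(q|G_x|)$. The average of $1/(q|G_x|)$ over $x$ is $S/n$. By (5), $\mu(v_x^2)\le\|v_x\|_\infty\le Cn\tau_x$. Thus (4) gives
$$\mathbb EZ(v_x)^2\le C\tau_x,\qquad\|Z(v_x)\|_p\le C(\sqrt{p\tau_x}+p\tau_x). \tag{11}$$

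Choose $c_x$ to maximize $\mu(v_x\mathbb 1_{V_c})$, and put $\ell^*=\frac1N\sum_xv_x\mathbb 1[y\ne c_x]$. This function is fixed, so $\mathbb E\xi(\ell^*)=0$.

If $h(x)\ne c_x$, then $\mu(v_x\mathbb 1[y\ne h(x)])\ge1/2$. Replacing $c_x$ by $h(x)$ changes $\xi(v_x\mathbb 1[y\ne c_x])$ by at most $2Z(v_x)$. Hence, for all $h$ and $\eta\ge0$,
$$\xi(\ell^b_h)-\eta\mu(\ell^b_h)\le\xi(\ell^*)+\frac1N\sum_x\big(2Z(v_x)-\eta/2\big)_+. \tag{12}$$

**Step 4: proof of (a).** Take $a=0$, $b=\lceil p\rceil$ and $\eta=0$. Then $4^{-b}\le t$. By (10)–(12) and Lemma 8, the variable
$$Y_t=\mu_I(\theta)+\mu_J(\theta)+\max_{D(h)\le t}\xi(\ell^0_h)$$
has mean at most $C(\Psi(t)+\sqrt{S/n})$. An exchange of two nodes changes it by at most $2/n$.

For integers $r\ge1$, define $t_r$ by $\Psi(t_r)=\min\{1,r/\sqrt n\}$. Apply (F1) to $Y_{t_r}$ with failure probability $\delta2^{-r}$. With probability at least $1-\delta$,
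$$Y_{t_r}\le C\big(r/\sqrt n+\sqrt{\Lambda/n}\big)\quad\text{for all }r.$$
Given $h$, the least $r$ with $D(h)\le t_r$ satisfies $r\le1+\sqrt n\,\Psi(D(h))$. By (6), $\xi(\ell_h)\le\widehat D(h)+Y_{t_r}$. This proves (a).

**Step 5: proof of (b).** Write $\Theta(t)=\sqrt{\log(e/\eta)}\,\Psi_{1/2}(t)$. Let $a$ and $b$ be the least integers with $4^a\ge\sqrt p$ and $4^b\ge C_0\sqrt p/\eta$, where $C_0\ge4$ is a large universal constant. Then $b-a\le C\log(e/\eta)$, so the right side of (10) is at most $C\Theta(t)$.

Suppose $D(h)\le t$. By (9) and $|\xi(v)|\le\mu(|v|)/\alpha$,
$$|\xi(\ell_h-\ell_h^a)|\le C_\alpha(t\sqrt p+S/n),\qquad\eta\mu(\ell^b_h)\le\eta\mu(\ell_h)+Ct\sqrt p+S/n.$$
We bound the summands of (12) using (11).

- If $1/(q|G_x|)\ge16^{-b}$, use $(2Z-\eta/2)_+\le2Z^2/\eta$. These nodes contribute at most $CS/(\eta n)$ in expectation.
- Otherwise $\tau_x\le2\cdot16^{-b}$, so $\|Z(v_x)\|_p\le\eta/(4e)$ when $C_0$ is large enough. Since $(2Z-\eta/2)_+\le(4Z/\eta)^p$, the summand has mean at most $e^{-p}\le t$.

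Adding these estimates gives
$$\mathbb E\max_{D(h)\le t}\big[\xi(\ell_h)-\eta\mu(\ell_h)\big]\le C_\alpha\Big(\Theta(t)+\frac S{\eta n}\Big). \tag{13}$$

Put $\varepsilon=\Lambda/(\eta n)$. For integers $r,s\ge1$, consider the class
$$\mathcal H_{r,s}=\{h:\eta\mu(\ell_h)\le r\varepsilon,\ \Theta(D(h))\le s\varepsilon\},$$
if it is nonempty. By (13), $\mathbb E\max_{\mathcal H_{r,s}}\xi(\ell_h)\le r\varepsilon+C_\alpha s\varepsilon$. Apply (3) and (F2) with $\sigma^2=r\varepsilon/\eta$ and failure probability $\delta/(r(r+1)s(s+1))$. The deviation from the mean is at most
$$C_\alpha\varepsilon\sqrt{r\log(ers)}\le r\varepsilon+C'_\alpha s\varepsilon.$$
Take a union bound, and for each $h$ choose the least admissible $r$ and $s$. With probability at least $1-\delta$, every $h$ satisfies
$$R_u(h)-R_m(h)\le2\eta\mu(\ell_h)+C_\alpha\big(\Theta(D(h))+\varepsilon\big).$$
If $R_u(h)\le R_m(h)$, claim (b) is immediate. Otherwise $\mu(\ell_h)\le R_u(h)$. Use the last display with $\eta/4$ in place of $\eta$, and rearrange using $(1-\eta/2)^{-1}\le1+\eta$. $\square$

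### A.4 Proofs of the class-wise bounds

*Proof of Corollary 2.* For any $g:V\to[0,1]$ and $z\in[0,1]$, let $h_z(i)=\bot$ if $g_i>z$, and $h_z(i)=y_i$ otherwise. Then $\int_0^1\ell_{h_z}dz=g$. For $i,j$ in the same class,
$$\int_0^1\mathbb 1[h_z(i)\ne h_z(j)]\,dz=|g_i-g_j|.$$
Integrate either part of Theorem 1 over $z$ and use concavity. On the same event, that part holds for every $g$, with errors $\mu_J(g)$ and $\mu_I(g)$.

For the ramp loss, $R_u\le\mu_J(g)$ and $\mu_I(g)\le R_{m,\gamma}$. Finally, $V_c\subseteq I_c\cup J$, so $|g_i-g_j|\le M_c\|\phi_i-\phi_j\|/\gamma$ on $V_c$. This gives (2). $\square$

*Proof of Corollary 3.* Suppose $g^0:V\to[0,1]$ is $L_c$-Lipschitz on each $V_c$ for $d(i,j)=\|\psi_i-\psi_j\|$. The class-wise decomposition used by Park et al. gives
$$\xi(g^0)\le\sum_c\Big(L_c\frac{m_c}m\mathcal W_d(\mu_{I_c},\mu_{J_c})+|\xi(V_c)|\Big).$$
Indeed, class $c$ contributes $\frac{m_c}m(\mu_{J_c}-\mu_{I_c})(g^0)+\xi(V_c)\mu_{J_c}(g^0)$. If $I_c$ or $J_c$ is empty, it contributes at most $|\xi(V_c)|$.

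Put $\tau=(Kn)^{-1/2}$. For $\nu\in\{1,2,\dots\}^K$, let $|\nu|=\sum_c\nu_c$, and let $\mathcal G_\nu$ contain the functions admitting such constants with $L_c\mathcal W_c(\psi)\le\tau\nu_c$ for all $c$. By (4),
$$\mathbb E\sup_{\mathcal G_\nu}\xi(g^0)\le\tau|\nu|+\sqrt{2K/n}.$$
A class with $\mathcal W_c(\psi)=0$ has zero transport term on every split, so it causes no difficulty.

Apply (F1) with failure probability $\delta2^{-|\nu|-1}$, and use $\sqrt{2|\nu|/n}\le\epsilon\tau|\nu|+\sqrt{K/n}/(2\epsilon)$. With probability at least $1-\delta/2$, for all $\nu$,
$$\sup_{\mathcal G_\nu}\xi(g^0)\le(1+\epsilon)\tau|\nu|+\frac C\epsilon\sqrt{\frac{K+\log(1/\delta)}n}.$$
The ramp loss of $f^0\circ\psi$ lies in some $\mathcal G_\nu$ with
$$\tau|\nu|\le\frac1\gamma\sum_cM_c(f^0,\psi)\mathcal W_c(\psi)+\sqrt{K/n}.$$
Finally, $\xi(g)=\xi(g^0)+2\xi(\tilde g)$. Bound $\xi(\tilde g)$ as in the preceding proof, with failure probability $\delta/2$. $\square$

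*Proof of Corollary 4.* The pseudometric $\bar d$ does not depend on the realized split, so we may use a rule that is optimal for it. For the ramp loss of the output, $\mathbb ED(g)\le D(\bar d)=B$. Integrate the tail bound of Corollary 2. Then use $\widehat D\le D/\alpha$ and Jensen's inequality for $\Psi$. $\square$

### A.5 Proof of the trained GCN bound

Following Oono and Suzuki (2020), Park et al. (2026, proof of Proposition 2) establish the deterministic decomposition
$$\mathbf X^{(L)}=\mathbf s\mathbf a^\top+\mathbf E,\qquad\|\mathbf a\|\le C_1\beta^L,\qquad\|\mathbf E\|_F\le\tfrac12C_2(\beta\rho_\perp)^L.$$
Thus $\|\phi_i-\phi_j\|\le C_1\beta^L|\mathbf s_i-\mathbf s_j|+\|\mathbf E_i\|+\|\mathbf E_j\|$. By optimality of the rule, $\sum_{i,j}\kappa(i,j)|\mathbf s_i-\mathbf s_j|=\sum_c\mathcal W_c(\mathbf s)$. By Lemma 8 and Cauchy–Schwarz,
$$\sum_{i,j}\kappa(i,j)(\|\mathbf E_i\|+\|\mathbf E_j\|)\le\frac2N\sum_i\|\mathbf E_i\|\le\frac{2\|\mathbf E\|_F}{\sqrt N}.$$
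Substitute these bounds into (2). $\square$

### A.6 Proofs of the lower bounds

*Proof of Proposition 6.* Take $\mathbf x_i=\mathbf e_i\in\mathbb R^N$, $f(z)=(z/2,-z/2)$ and $\gamma=1/2$. A linear encoder into $\mathbb R$ can assign arbitrary values to the nodes. Choose it so that node $i$ has margin $1+i/N$ if $i\in I$, and margin $-(1+i/N)$ if $i\in J$. The representations are distinct and lie in $[-2,2]$. We have $M_c=1$, $R_{m,\gamma}=0$ and $R_u=1$.

For $A\subseteq V_c$ and a fresh split with $I'_c$ and $J'_c$ nonempty,
$$\frac{m'_c}m|\mu_{I'_c}(A)-\mu_{J'_c}(A)|\le|\xi'(A)|+|\xi'(V_c)|.$$
By (4), the right side has mean at most $2\sqrt{2/n}$. On the line, the Wasserstein distance is the integral of the absolute difference of distribution functions. Integrating over $[-2,2]$ gives $\mathcal W_c(\phi)\le8\sqrt{2/n}$. Since $n=N/4$, the claim follows. $\square$

*Proof of Theorem 7.* For (i), take any rule and let $h$ be correct on $I$ and equal to one wrong label on $J$. By Lemma 8, $\sum_{i\in I,j\in J}\kappa(i,j)\le m/N$. This gives both bounds.

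For (ii) and (iii), divide $V$ into at least two clusters of size $k$, and encode the clusters by orthonormal vectors. An optimal plan keeps mass $\min\{\mu_I(B),\mu_J(B)\}$ inside each cluster $B$. So it moves mass $|\xi(B)|$ across the boundary of $B$.

Average an optimal rule over the permutations of $V$ that preserve the partition. The rule remains optimal, and $\kappa$ becomes constant on pairs from different clusters. Let $\zeta=N\sum_{j\notin B}\kappa(i,j)$ for $i\in B$. By (4),
$$\frac{2k\zeta}N=\mathbb E|\xi(B)|\le\sqrt{\frac{2k}{Nn}},\qquad\text{so}\qquad\zeta\le\frac1{\sqrt{2qk}}.$$

Suppose $h$ is constant on a union $E$ of clusters and on its complement. Then $\partial_h\le\zeta$ on $E$, and $\partial_h\le2\zeta\mu(E)$ elsewhere. Using also the symmetry of $\kappa$,
$$D(h)\le2\zeta\mu(E),\qquad\widehat D(h)\le\zeta\big(\mu_I(E)+\mu_J(E)+4\mu(E)\big). \tag{14}$$

Let $N\to\infty$ with $k$ and $m/N$ fixed. The fraction of clusters contained in $I$ tends in probability to $(m/N)^k$, because its first two moments tend to this number and its square. The same holds for $J$ with $u$ in place of $m$.

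For (ii), take an integer $\lambda\ge3$, and set $m/N=1/\lambda$, $s=\lceil36A^2\rceil$, $k=s\lambda$ and $t=\lambda^{-k}$. Then $\zeta\le1/(6A)$. Let $E$ be the union of the clusters contained in $I$, and let $h$ be correct exactly on $E$. The gap is $\lambda\mu(E)$, while (14) gives $A\widehat D(h)\le\lambda\mu(E)/2$.

With probability tending to one, $t/2\le\mu(E)\le2t$. Then $D(h)\le t$, and the gap exceeds $A\widehat D(h)$ by at least $\lambda t/4$. Since $\log(1/t)=s\lambda\log\lambda$, we have
$$\lambda\ge\frac{\log(1/t)}{s\log\log(1/t)}.$$
Taking $\lambda$ large makes $t$ arbitrarily small.

For (iii), take $m=u$, so that $\zeta\le\sqrt{2/k}$. Let $E$ be the union of the clusters contained in $J$, and let $h$ be wrong exactly on $E$. Then $R_m(h)=0$. With probability tending to one, $2^{-k-1}\le\mu(E)\le2^{-k+1}$.

Put $t=6\cdot2^{-k}/\sqrt k$, with $k$ large. By (14), $D(h)\le t$. Since $\log(1/t)\le k$,
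$$R_u(h)=2\mu(E)\ge2^{-k}=\frac{t\sqrt k}6\ge\frac t6\sqrt{\log(1/t)}.\qquad\square$$
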